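\documentclass[5p,times,twocolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array}
\usepackage{microtype}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Znn}{\mathbb{Z}_{\ge 0}}
\newcommand{\Zpos}{\mathbb{Z}_{>0}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}\par}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Quota and population monotonicity are incompatible for four states at every fixed house size above six: a complete classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An apportionment solution satisfies quota if it rounds every proportional share to an adjacent integer. It is population monotone if a state that has not shrunk never loses a seat to a state that has not grown. Varshney showed, without regularity assumptions, that the two axioms conflict for four states when different house sizes may be compared, and left the fixed-house problem open. We solve that problem and determine, for every number $n$ of states with positive integer populations and every set of permitted house sizes, whether a deterministic solution satisfies both axioms. At a fixed house size $h$, one exists if and only if $n\le3$, or $h\le2$, or $(n-2)h\le12$. Four states can therefore be accommodated with six seats, and with no larger number. If $n\ge4$ and at least two house sizes other than $1$ are permitted, a solution exists if and only if no permitted size exceeds $8-n$. The classification is the same for relative population monotonicity, and for the much weaker axiom that forbids only transfers between states with unchanged populations. We also prove a fixed-house impossibility for $n\ge4$ and $h\ge(n+5)m+7$ that uses only profiles in which every state is entitled to at least $m$ seats.
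\end{abstract}

\end{frontmatter}

\section{Introduction}

A legislature has a whole number of seats, while the proportional shares of its states or parties are usually fractions. Apportionment theory asks which guarantees can survive the necessary rounding \cite{balinski2001fair,pukelsheim2017proportional,robinson2010mathematical}.

Two guarantees have received particular attention. Quota asks that each share be rounded to a neighboring integer. Population monotonicity asks that seats not move against the direction of population change. Hamilton's method provides the first and divisor methods provide the second. For at most three states, Webster's divisor method provides both \cite{balinski1980webster}.

For more states there are three closely related impossibility theorems. Balinski and Young \cite[Appendix~A]{balinski2001fair} treat $n\ge4$ states and a fixed house size $h\ge n+3$, under standing assumptions that include symmetry and homogeneity. G\"olz, Peters, and Procaccia \cite{golz2025lottery} pointed out that symmetry cannot be assumed of the individual outcomes of a randomized method. They gave a proof from the two axioms alone, with five states and ten seats. Varshney \cite{varshney2026quota} reduced the number of states to four by comparing houses of sizes $3$, $5$, $8$, and $10$. He left open whether four states suffice when the house size is fixed, and what happens when every state must receive a seat. Both restrictions apply to the U.S. House of Representatives.

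This paper answers the first question as part of a classification of all numbers of states and all sets of house sizes (Theorem~\ref{thm:main}). It answers the second for all houses above an explicit size (Theorem~\ref{thm:minimum}). The results improve on \cite{varshney2026quota} in three ways.
\begin{enumerate}
\item One house size suffices, and its range is exact. At a fixed size $h$, the axioms are compatible precisely when
\[
 n\le3,\qquad\text{or}\qquad h\le2,\qquad\text{or}\qquad (n-2)h\le12.
\]
For four states the impossibility begins at $h=7$. When sizes may be compared, the two sizes $2$ and $5$ are already enough.
\item The boundary does not depend on which of the usual forms of the axiom is adopted. In every compatible case we give an explicit divisor method that is relatively population monotone. In every other case, and for any prescribed integer $c\ge0$, every quota solution lets a state gain exactly $c$ inhabitants and lose a seat to a state that loses exactly $c$.
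\item The impossibility does not depend on states without seats. For $n\ge4$ and $h\ge(n+5)m+7$, it holds on the profiles in which every standard quota is at least $m$.
\end{enumerate}

Our basic test profiles set one large state against several small ones, and use a further state to absorb seats. This pattern comes from \cite{balinski2001fair,golz2025lottery}, and the use of transfers between unchanged states comes from \cite{golz2025lottery,varshney2026quota}. The new step is to attach numerical thresholds to an arbitrary solution. These thresholds obey linear inequalities, and averaging the inequalities over the states takes the place of a symmetry assumption.

\section{Model and two threshold lemmas}

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $H\subseteq\Zpos$ be a nonempty set of permitted house sizes. An \emph{input} is a pair $(p,h)\in\Zpos^n\times H$. A \emph{solution} for $(n,H)$ is a function
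\[
 f:\Zpos^n\times H\longrightarrow\Znn^n,\qquad \sum_{i\in N}f_i(p,h)=h.
\]
Put $P=\sum_ip_i$, and let $q_i=hp_i/P$ be the standard quota of state $i$. We omit the arguments of $f_i$ and $q_i$ when the input is clear. The solution satisfies \emph{quota} if always $f_i\in\{\lfloor q_i\rfloor,\lceil q_i\rceil\}$. Equivalently, for every integer $k$,
\[
 q_i\ge k\ \Rightarrow\ f_i\ge k,\qquad q_i\le k\ \Rightarrow\ f_i\le k.
\]
It is \emph{homogeneous} if proportional population vectors receive the same allocation, and \emph{order preserving} if $p_i>p_j$ implies $f_i\ge f_j$.

In passing from $(p,h)$ to $(p',h')$, state $i$ \emph{loses a seat to} state $j$ if
\begin{equation}
 f_i(p',h')<f_i(p,h)\quad\text{and}\quad f_j(p',h')>f_j(p,h).
 \label{eq:loss}
\end{equation}

\begin{definition}
A solution is \emph{population monotone} if \eqref{eq:loss} never occurs with $p_i'\ge p_i$ and $p_j'\le p_j$. It is \emph{relatively population monotone} if \eqref{eq:loss} never occurs with $p_i'/p_i\ge p_j'/p_j$. For an integer $c\ge0$, a \emph{$c$-transfer} is an occurrence of \eqref{eq:loss} with $p_i'=p_i+c$ and $p_j'=p_j-c$.
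\end{definition}

Relative population monotonicity implies population monotonicity, which excludes $c$-transfers for every $c$. The choice $H=\Zpos$ gives the model of \cite{golz2025lottery,varshney2026quota}, whose proofs exhibit $0$-transfers. The choice $H=\{h\}$ gives the fixed-house model.

Let $f$ satisfy quota. For distinct states $i,j$ and integers $k\ge2$ and $M\ge1$, define the \emph{threshold}
\[
 t^k_{ij}(M)=\max\{p_j:\ p_i=M,\ f_i(p,h)\ge k,\ f_j(p,h)=0\},
\]
where $(p,h)$ ranges over all inputs and $\max\emptyset=0$. This is the largest population at which $j$ is ever left without a seat while $i$, at population $M$, holds at least $k$ seats. Any such input has $q_j<1$ and $q_i>k-1$. Hence the maximum exists, and
\begin{equation}
 0\le t^k_{ij}(M)<\frac{M}{k-1},\qquad t^{k+1}_{ij}(M)\le t^k_{ij}(M).
 \label{eq:basic}
\end{equation}
We do not assume that the thresholds are monotone in $M$.

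\begin{lemma}[Transfer at a threshold]\label{lem:transfer}
Suppose that $f$ satisfies quota and has no $c$-transfer. If an input has $p_i=M+c$, $p_j=t^k_{ij}(M)-c$, and $q_i\le k-1$, then $f_j=0$ at that input.
\end{lemma}

\begin{proof}
Since $p_j\ge1$, the threshold is positive, so some input attains it. At that input $i$ has at least $k$ seats and $j$ has none. At the given input, $i$ has at most $k-1$ seats. A seat for $j$ would complete a $c$-transfer.
\end{proof}

Below, the constants in $O(\cdot)$ may depend on $f$, $n$, $c$, and the house sizes named, but not on any population.

\begin{lemma}[Threshold inequalities]\label{lem:ineq}
Let $n\ge4$, and suppose that $f$ satisfies quota and has no $c$-transfer. Let $h\in H$ with $(n,h)\ne(4,3)$, let $2\le k<h$, and put $r=h-k$. Fix a state $i$ and write $t_j=t^k_{ij}(M)$ for $j\ne i$. Then, for all $M\ge1$:
\begin{enumerate}
\item[(i)] if $r\le n-2$, any $r+1$ of the $t_j$ sum to at least $rM/k-O(1)$;
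\item[(ii)] any $n-2$ of the $t_j$ sum to at most $M/(k-1)+O(1)$;
\item[(iii)] if also $k\in H$, then $\sum_{j\ne i}t_j\le M/(k-1)+O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Finitely many values of $M$ can be absorbed into the constants, so let $M$ be large.

For (i), let $J\subseteq N\setminus\{i\}$ have $r+1$ elements. Give population $M$ to $i$, population $t_j+1$ to each $j\in J$, and population $1$ to every other state. If $\sum_{j\in J}t_j+n-1\le rM/k$, then $P\le hM/k$, and $i$ receives at least $k$ of the $h$ seats. At most $r$ seats remain, so some $j\in J$ receives none. This contradicts the maximality of $t_j$.

For (ii), write $N=\{i,\ell\}\cup J$ with $|J|=n-2$, and assume for the moment that $t_j>c$ for all $j\in J$. Put $v=(M+c)/(k-1)$ and consider, at house size $h$, the populations
\[
 p_i=M+c,\qquad p_\ell=\lfloor rv\rfloor,\qquad p_j=t_j-c\quad(j\in J).
\]
If $\sum_{j\in J}p_j\ge v+1$, then $P\ge hv$, so $q_i\le k-1$ and $q_\ell\le r$. States $i$ and $\ell$ then receive at most $h-1$ seats together, and by Lemma~\ref{lem:transfer} the states in $J$ receive none. This is impossible, so (ii) holds for $J$ under the temporary assumption.

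We now show that every threshold exceeds $c$ once $M$ is large. By \eqref{eq:basic}, it suffices to treat $k=h-1$. Suppose $t_\ell\le c$. Part (i) with $r=1$ gives $t_j\ge M/k-O(1)>c$ for all $j\ne i,\ell$. The preceding paragraph applies to these states and yields
\[
 \frac{(n-2)M}{k}\le\frac{M}{k-1}+O(1).
\]
This fails for large $M$, because $(n,k)\ne(4,2)$ implies $(n-2)(k-1)>k$. The proof of (ii) is complete.

For (iii), use house size $k$, with $p_i=M+c$ and $p_j=t_j-c\ge1$ for all $j\ne i$. If $\sum_{j\ne i}p_j\ge v$, then $q_i\le k-1$. By Lemma~\ref{lem:transfer}, no other state receives a seat, and again the house is not filled.
\end{proof}

\section{The classification}

\begin{definition}
The pair $(n,H)$ is \emph{admissible} if at least one of the following holds:
\begin{enumerate}
\item[(A1)] $n\le3$;
\item[(A2)] $H\subseteq\{1,2\}$;
\item[(A3)] $H\subseteq\{1,h\}$ for some $h$ with $(n-2)h\le12$;
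\item[(A4)] $n+h\le8$ for every $h\in H$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Let $n\ge2$, and let $H\subseteq\Zpos$ be nonempty.
\begin{enumerate}
\item[(a)] If $(n,H)$ is not admissible, every solution satisfying quota has a $c$-transfer for every integer $c\ge0$. In particular, it is not population monotone.
\item[(b)] If $(n,H)$ is admissible, there is a homogeneous, order-preserving solution that satisfies quota and relative population monotonicity.
\end{enumerate}
\end{theorem}

The fixed-house question of \cite{varshney2026quota} has a short numerical answer, which we give first as a guide to the general proof. Let $n=4$ and $H=\{h\}$ with $h\ge7$, and suppose that $f$ satisfies quota and has no $0$-transfer. Put $k=h-2$, $M=10(k-1)$, and $t_j=t^k_{1j}(M)$. By \eqref{eq:basic}, each $t_j\le9$. If $t_2+t_3+t_4\le13$, then at
\[
 (M,\ t_2+1,\ t_3+1,\ t_4+1)
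\]
the last three populations total at most $16\le2M/k$. State $1$ takes at least $k$ seats, and some other state gets none, contrary to the definition of its threshold. So the thresholds total at least $14$. The two largest, say $t_3$ and $t_4$, total at least $10$, and both are positive. At
\[
 (M,\ 20,\ t_3,\ t_4)
\]
we have $P\ge10h$. State $1$ receives at most $h-3$ seats and state $2$ at most two. By Lemma~\ref{lem:transfer}, states $3$ and $4$ receive none, a contradiction.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Suppose that $(n,H)$ is not admissible, and that $f$ satisfies quota and has no $c$-transfer. Since (A1) and (A2) fail, $n\ge4$ and $H$ contains a size of at least $3$.

\step{Averaging the inequalities.}

In the setting of Lemma~\ref{lem:ineq}, assume $r\le n-2$, and let $\tau$ be the mean of the $n-1$ numbers $t_j/M$. Averaging (i) and (ii) over all subsets of the respective sizes gives, as $M\to\infty$,
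\begin{equation}
 \frac{r}{(r+1)k}-o(1)\le\tau\le\frac1{(n-2)(k-1)}+o(1).
 \label{eq:tau}
\end{equation}
Consequently
\begin{equation}
 (n-2)\,r\,(k-1)\le(r+1)k.
 \label{eq:one}
\end{equation}
If also $k\in H$, using (iii) in place of (ii) gives
\begin{equation}
 (n-1)\,r\,(k-1)\le(r+1)k.
 \label{eq:two}
\end{equation}

\step{One house size.}

Let $h\in H$ with $h\ge3$. We claim that $(n-2)h\le12$. If $n=4$ and $h\ge4$, take $r=2$ and $k=h-2$. Then \eqref{eq:one} says $4(k-1)\le3k$, so $h\le6$. If $n\ge5$, take $r=1$ and $k=h-1$. Then \eqref{eq:one} says $(n-4)(h-2)\le2$, so $(n,h)$ is $(5,3)$, $(5,4)$, or $(6,3)$. This proves the claim.

\step{Two nearby house sizes.}

By the claim, $H$ is finite, and $h=\max H$ satisfies $h\ge3$ and $(n-2)h\le12$. Since (A3) fails, there is $g\in H$ with $2\le g<h$. Since (A4) fails, $n+h\ge9$. Hence
\[
 (n,h)\in\{(4,5),\ (4,6),\ (5,4),\ (6,3)\}.
\]
If $h-g\le2$, then \eqref{eq:two} applies with $k=g$ and $r=h-g$. Table~\ref{tab:near} lists the seven possibilities, and \eqref{eq:two} is false in each. What remains is $n=4$ with $(g,h)$ equal to $(3,6)$, $(2,5)$, or $(2,6)$. For the rest of the proof, $i,j,\ell,\ell'$ denote the four states in an arbitrary order.

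\begin{table}[t]
\centering
\caption{The two sides of \eqref{eq:two} for $k=g$ and $r=h-g\le2$.}
\label{tab:near}
\small
\setlength{\tabcolsep}{5pt}
\begin{tabular}{@{}lccccccc@{}}
\toprule
$n$ & 4 & 4 & 4 & 4 & 5 & 5 & 6\\
$g$ & 3 & 4 & 4 & 5 & 2 & 3 & 2\\
$h$ & 5 & 5 & 6 & 6 & 4 & 4 & 3\\
\midrule
left side & 12 & 9 & 18 & 12 & 8 & 8 & 5\\
right side & 9 & 8 & 12 & 10 & 6 & 6 & 4\\
\bottomrule
\end{tabular}
\end{table}

\step{House sizes three and six.}

Apply Lemma~\ref{lem:ineq} with $h=6$ and $k=4$. For fixed $i$, the three thresholds total at least $M/2-O(1)$, and any two total at most $M/3+O(1)$. Thus each is at least $M/6-O(1)$. For a large integer $T$, consider at house size $6$ the populations
\[
\begin{aligned}
 p_i&=6T+c, & p_j&=t^4_{ij}(6T)-c,\\
 p_\ell&=5T, & p_{\ell'}&=t^4_{i\ell'}(6T)-c.
\end{aligned}
\]
The states other than $i$ have total population at least $7T-O(1)\ge p_i$, so $q_i\le3$. By Lemma~\ref{lem:transfer}, states $j$ and $\ell'$ receive no seat. Therefore $\ell$ receives at least three, and
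\[
 t^3_{\ell j}(5T)\ge p_j\ge T-O(1).
\]
This holds for every $j\ne\ell$. These three thresholds thus total at least $3T-O(1)$, whereas Lemma~\ref{lem:ineq}(iii) with $k=3$ bounds their total by $5T/2+O(1)$. This is a contradiction.

\step{House size two together with five or six.}

Here we average over populations as well as over states. Put $k=h-2\in\{3,4\}$. For integers $s,y\ge0$, let $M_s=\lfloor(k-1)s/3\rfloor-c$, and define
\[
 B_{ij}(s)=t^k_{ij}(M_s)-c,\qquad A_{\ell j}(y)=t^2_{\ell j}(y+1),
\]
with $B_{ij}(s)=0$ when $M_s<1$. By \eqref{eq:basic}, $A_{\ell j}\ge0$ and $A_{\ell j}(0)=0$. Note that $2(k-1)/(3k)\ge4/9$. Lemma~\ref{lem:ineq}(i), applied to $t^k$, and Lemma~\ref{lem:ineq}(iii), applied to $t^2$, give
\begin{equation}
 \sum_{j\ne i}B_{ij}(s)\ge\frac{4s}{9}-O(1),\qquad
 \sum_{j\ne\ell}A_{\ell j}(y)\le y+O(1).
 \label{eq:AB}
\end{equation}

We claim that, for all integers $x,y,z\ge0$,
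\begin{equation}
 B_{ij}(x+y+z)\le\max\{x,\ A_{\ell j}(y),\ A_{\ell'j}(z)\}.
 \label{eq:max}
\end{equation}
Let $s=x+y+z$, and assume $B_{ij}(s)>x$, since otherwise there is nothing to prove. Then $M_s\ge1$. At house size $h$, take
\[
 p_i=M_s+c,\quad p_j=B_{ij}(s),\quad p_\ell=y+1,\quad p_{\ell'}=z+1.
\]
We have $P-p_i>s\ge3p_i/(k-1)$ and $h=k+2$, so $q_i<k-1$. By Lemma~\ref{lem:transfer}, state $j$ receives no seat. Hence $\ell$ and $\ell'$ share at least three seats, and one of them has at least two. By the definition of the thresholds, $p_j\le A_{\ell j}(y)$ or $p_j\le A_{\ell'j}(z)$. This proves \eqref{eq:max}.

Now start at $(x,y,z)=(T,3T,3T)$ and walk to $(0,0,0)$. At each step, lower by one a positive coordinate whose term attains the maximum in \eqref{eq:max}. Such a coordinate exists, because each term is nonnegative and vanishes when its coordinate is zero. Before the successive steps, $x+y+z$ equals $7T,7T-1,\dots,1$. Each coordinate leaves each of its positive values exactly once. Adding \eqref{eq:max} along the walk therefore gives
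\[
 \sum_{s=1}^{7T}B_{ij}(s)\le\sum_{x=1}^{T}x+\sum_{y=1}^{3T}\bigl(A_{\ell j}(y)+A_{\ell'j}(y)\bigr).
\]
Sum this over the twelve ordered pairs $(i,j)$. Each function $A_{\ell j}$ appears twice on the right, so \eqref{eq:AB} yields
\[
 4\cdot\frac49\cdot\frac{(7T)^2}{2}\le12\cdot\frac{T^2}{2}+2\cdot4\cdot\frac{(3T)^2}{2}+O(T).
\]
The coefficient of $T^2$ is $392/9$ on the left and $42=378/9$ on the right. For large $T$ this is a contradiction, and all cases are covered.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We use divisor methods in their standard priority form \cite{balinski2001fair,pukelsheim2017proportional}. Their monotonicity is classical. The work lies in choosing the divisors and the tie-breaking order so that quota holds.

\step{Divisor solutions.}

Fix divisors $0<d_1<d_2<\cdots$, indexed by $1\le k\le K$, where $K$ may be infinite. State $i$ has a \emph{claim} $(i,k)$ of priority $p_i/d_k$ for each index $k$. Rank the claims by decreasing priority, and break ties by a fixed order that does not depend on the input. The first $h$ claims each earn a seat. In every case below, $nK\ge h$.

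This solution is homogeneous and order preserving. Suppose that $i$ loses a seat to $j$. Then some claim of $i$ is selected before the change but not after it, and some claim of $j$ is selected after but not before. The second claim has overtaken the first, which requires $p_i'/p_j'<p_i/p_j$. Hence the solution is relatively population monotone.

It remains to obtain quota. Let $a$ be the allocation at some input, and let $x$ be $p$ divided by the priority of the last selected claim. With $d_0=0$, and $d_{K+1}=\infty$ when $K$ is finite,
\begin{equation}
 d_{a_j}\le x_j\le d_{a_j+1}\qquad(j\in N).
 \label{eq:box}
\end{equation}

\step{Cases (A1) and (A2).}

For $n\le3$, use Webster's divisors $d_k=k-\frac12$, as in \cite{balinski1980webster}. The errors $e_j=x_j-a_j$ satisfy $|e_j|\le\frac12$. With $\sigma=p_i/P<1$,
\[
 |q_i-a_i|=\Bigl|(1-\sigma)e_i-\sigma\sum_{j\ne i}e_j\Bigr|\le\frac{1+\sigma}{2}<1,
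\]
so quota holds.

For $H\subseteq\{1,2\}$, take $K=1$, so that the $h$ largest states receive one seat each. Every quota lies strictly between $0$ and $2$. A state without a seat has quota at most $h/(h+1)<1$. Again quota holds.

\step{The remaining cases.}

At $h=1$ every allocation satisfies quota. Every other admissible pair has $n\in\{4,5,6\}$, with $H$ contained in one of the six sets of Table~\ref{tab:div}. We use the divisors shown there. Each sequence $0,d_1,\dots,d_K$ is strictly convex, and $K\ge h-1$ for every listed $h$.

\begin{table*}[t]
\centering
\caption{Divisors for the admissible pairs not covered by (A1) or (A2). The last four columns give $[\alpha_k,\omega_k]$ from \eqref{eq:interval}, for $2\le k\le\min\{h,K\}$. Every interval contains the corresponding $d_k$.}
\label{tab:div}
\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}cllccccc@{}}
\toprule
$n$ & house sizes & $(d_1,\dots,d_K)$ & $h$ & $k=2$ & $k=3$ & $k=4$ & $k=5$\\
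\midrule
4 & $\{1,2,3,4\}$ & $(1,3,6)$ & 2 & $[3,\infty]$ & & & \\
  & & & 3 & $[5/2,4]$ & $[6,\infty]$ & & \\
  & & & 4 & $[8/3,3]$ & $[5,6]$ & & \\
4 & $\{1,5\}$ & $(3,7,13,21)$ & 5 & $[27/4,26/3]$ & $[38/3,27/2]$ & $[39/2,24]$ & \\
4 & $\{1,6\}$ & $(3,7,12,18,27)$ & 6 & $[33/5,17/2]$ & $[12,13]$ & $[18,18]$ & $[26,30]$\\
\midrule
5 & $\{1,2,3\}$ & $(1,4)$ & 2 & $[4,\infty]$ & & & \\
  & & & 3 & $[7/2,4]$ & & & \\
5 & $\{1,4\}$ & $(1,3,6)$ & 4 & $[3,3]$ & $[6,6]$ & & \\
\midrule
6 & $\{1,3\}$ & $(1,4)$ & 3 & $[4,4]$ & & & \\
\bottomrule
\end{tabular}
\end{table*}

Call $(i,1)$ a \emph{first} claim, and call $(i,k)$ with $k\ge2$ a \emph{later} claim. Break ties in the following order, with any fixed order inside each group:
\begin{enumerate}
\item the first claims of states $1,\dots,n-2$;
\item the later claims of state $n$;
\item the first claim of state $n-1$;
\item the later claims of states $1,\dots,n-1$;
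\item the first claim of state $n$.
\end{enumerate}
In this order, \emph{each later claim precedes exactly one of the first claims of the other states}.

For $2\le k\le\min\{h,K\}$, define
\begin{equation}
\begin{aligned}
 \alpha_k&=\frac{k-1}{h-k+1}\bigl(d_{h-k+1}+(n-2)d_1\bigr),\\
 \omega_k&=\frac{k}{h-k}\,\min_b\sum_{j=1}^{n-1}d_{b_j},
\end{aligned}
\label{eq:interval}
\end{equation}
where $b$ ranges over nonnegative integer vectors with sum $h-k+1$, and $\omega_h=\infty$. By convexity, the minimum is attained when the $b_j$ differ by at most one. The values are listed in Table~\ref{tab:div}. They show that
\begin{equation}
\begin{gathered}
 \alpha_k\le d_k\le\omega_k,\\
 d_k=\omega_k\ \Rightarrow\ h-k+1\le n-1.
\end{gathered}
\label{eq:facts}
\end{equation}

\step{Upper quota.}

Suppose $a_i>\lceil q_i\rceil$, and put $k=a_i$. Then $k\ge2$ and $q_i\le k-1$. The other states hold $h-k$ seats. By \eqref{eq:box}, convexity, and \eqref{eq:facts},
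\[
\begin{aligned}
 d_k\le x_i&\le\frac{k-1}{h-k+1}\sum_{j\ne i}x_j\\
 &\le\frac{k-1}{h-k+1}\sum_{j\ne i}d_{a_j+1}\le\alpha_k\le d_k.
\end{aligned}
\]
Equality holds throughout. Thus $x_i=d_k$ and $x_j=d_{a_j+1}$ for all $j\ne i$. By strict convexity, at most one state other than $i$ holds a seat. So at least $n-2\ge2$ first claims of other states are unselected, although they tie with the selected claim $(i,k)$. But $(i,k)$ precedes only one such claim in the tie-breaking order, a contradiction.

\step{Lower quota.}

Suppose $a_i<\lfloor q_i\rfloor$, and put $k=a_i+1$. Then $k\le q_i<h$, so $k\le K$. The other states hold $h-k+1$ seats, and
\begin{equation}
 d_k\ge x_i\ge\frac{k}{h-k}\sum_{j\ne i}x_j\ge\frac{k}{h-k}\sum_{j\ne i}d_{a_j}.
 \label{eq:lower}
\end{equation}
If $k=1$, the bound $d_{a_j}\ge a_jd_1$ makes the right side at least $hd_1/(h-1)>d_1$, which is impossible.

If $k\ge2$, the right side is at least $\omega_k\ge d_k$. Hence $d_k=\omega_k$, and equality holds throughout \eqref{eq:lower}. For each $j\ne i$ we get $d_{a_j}=x_j>0$, so $a_j\ge1$. By \eqref{eq:facts}, these $n-1$ states hold at most $n-1$ seats, so each has $a_j=1$ and $x_j=d_1$. All their first claims are selected, and all tie with the unselected claim $(i,k)$. But $(i,k)$ precedes one of them in the tie-breaking order. This contradiction completes the proof.
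\end{proof}

\begin{corollary}[Fixed house size]
For $n\ge2$ states and a single house size $h$, a solution satisfying quota and population monotonicity exists if and only if $n\le3$, $h\le2$, or $(n-2)h\le12$. The same criterion holds for relative population monotonicity and, for each fixed $c\ge0$, for the absence of $c$-transfers.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $H=\{h\}$. Condition (A4) adds no cases, because $n+h\le8$ implies $(n-2)h\le9$.
\end{proof}

\begin{corollary}[Several house sizes]
Let $n\ge4$, and let $H$ contain at least two sizes other than $1$. A solution satisfying quota and population monotonicity exists if and only if every size in $H$ is at most $8-n$.
\end{corollary}

\begin{proof}
Conditions (A1)--(A3) fail, so admissibility is equivalent to (A4).
\end{proof}

\section{A guaranteed minimum number of seats}

A guarantee of $m$ seats per state can conflict with quota directly when some standard quota is below $m$. Wunder and Cutrone \cite{wunder2026probability} study how often a one-seat guarantee causes quota violations in divisor methods. To set this conflict aside, we use only profiles in
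\[
 \mathcal D_m=\{p\in\Zpos^n:\ q_i(p,h)\ge m\text{ for all }i\}.
\]
On $\mathcal D_m$, quota already implies the guarantee. The next theorem therefore applies however a rule treats the other profiles.

\begin{theorem}\label{thm:minimum}
Let $n\ge4$, $m\ge1$, and $h\ge(n+5)m+7$ be integers. Every solution at house size $h$ that is defined on $\mathcal D_m$ and satisfies quota there has, for every integer $c\ge0$, a $c$-transfer between two profiles of $\mathcal D_m$.
\end{theorem}

\begin{proof}
For an integer $k$ specified below and a large integer $T$, put
\[
 u=(k-1)T-c,\qquad v=kT-c,\qquad M=ku.
\]
Then $u<v$ and $M+c=(k-1)v$. Also, $v/u\to k/(k-1)$ as $T\to\infty$.

\step{Four states.}

Let $k=h-3m-2\ge6m+5$. For $j\ne1$, consider the profiles in $\mathcal D_m$ with $p_1=M$, $f_1\ge k$, and $f_j=m$. Let $t_j$ be the maximum of $mu$ and the values of $p_j$ in these profiles. Each such profile has $q_1>k-1$ and $q_j<m+1$, so
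\[
 mu\le t_j<(m+1)v.
\]

Suppose that $\sum_{j\ne1}(t_j+1)\le(3m+2)u$. Then the profile $(M,t_2+1,t_3+1,t_4+1)$ has $P\le hu$. It lies in $\mathcal D_m$ and gives state $1$ at least $k$ seats. Some other state receives exactly $m$, contrary to the definition of its threshold. Hence, labeling the states so that $t_2\le t_3\le t_4$, we have
\[
 t_3+t_4\ge\tfrac23(3m+2)u-2.
\]
Since $k>6m+4$, we have $\frac23(3m+2)(k-1)>(2m+1)k$. For large $T$, the numbers $y_j=t_j-c$ therefore satisfy $y_3+y_4\ge(2m+1)v$. It follows that
\[
 mv<y_3\le y_4<(m+1)v.
\]
In particular, $t_3$ and $t_4$ exceed $mu$, so each is attained by a profile.

Now take $p'=((k-1)v,(m+2)v,y_3,y_4)$. Its total $P'$ satisfies
\[
 hv\le P'\le(h-m)v+y_3\le hy_3/m.
\]
State $3$ is the smallest, so the upper bound shows that $p'\in\mathcal D_m$. By the lower bound, state $1$ receives at most $k-1$ seats and state $2$ at most $m+2$. Thus some $j\in\{3,4\}$ receives at least $m+1$. Passing from a profile that attains $t_j$ to $p'$ gives a $c$-transfer from $1$ to $j$.

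\step{Five or more states.}

This case adapts the pigeonhole argument of \cite{golz2025lottery}. Let $k=h-(n-1)m-1\ge6m+6$ and $x=\lfloor(m+\frac12)u\rfloor$. Call a state $j\ne1$ \emph{weak} if some profile in $\mathcal D_m$ has $p_1=M$, $p_j=x$, $f_1\ge k$, and $f_j=m$.

Give population $M$ to state $1$, population $x$ to any two other states, and population $mu$ to the rest. Then $P\le hu$, so the profile lies in $\mathcal D_m$ and $f_1\ge k$. At most one other state receives more than $m$ seats, so one of the two chosen states is weak. As the pair was arbitrary, we may label the states so that $3,\dots,n$ are all weak.

Since $k>6m+3$, we have $(m+\frac12)(k-1)>(m+\frac13)k$. Thus $x-c\ge(m+\frac13)v$ for large $T$. Because $n-2\ge3$, the profile
\[
 p'=((k-1)v,\ (m+1)v,\ x-c,\dots,x-c)
\]
has total at least $hv$, so $q_1\le k-1$ and $q_2\le m+1$. The last $n-2$ states have equal populations, are the smallest states, and have total quota at least $(n-2)m+1$. Hence $p'\in\mathcal D_m$. States $1$ and $2$ receive at most $k+m$ seats together, so some weak state receives at least $m+1$. Passing from the profile that makes it weak to $p'$ gives a $c$-transfer.
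\end{proof}

\section{Interpretation as constrained quantization}

Varshney \cite{varshney2026quota} views a homogeneous solution as a quantizer, which maps the simplex of quota vectors to its lattice points. For a divisor solution, \eqref{eq:box} places the cell of an allocation $a$ inside the radial projection of a box. Quota asks that this cell lie inside the open cube $\|q-a\|_\infty<1$. The intervals of Table~\ref{tab:div} keep the cell inside the closed cube, and the tie-breaking order deals with the points of contact.

The thresholds recover part of this geometry for an arbitrary solution. For a divisor solution, $d_1/d_k$ is the population ratio at which one state's first claim ties with another's $k$th claim. The mean threshold $\tau$ plays the same role in general, and \eqref{eq:tau} confines it to an interval. For the three extreme pairs $(n,h)=(4,6),(5,4),(6,3)$, with $k=4,3,2$ respectively, this interval shrinks to the single points $\frac16,\frac16,\frac14$. These are exactly the ratios $d_1/d_k$ in Table~\ref{tab:div}.

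\section{Conclusion and applications}

Theorem~\ref{thm:main} decides the compatibility of quota and population monotonicity for every number of states and every set of house sizes. For four states, the maximal compatible sets are $\{1,2,3,4\}$, $\{1,5\}$, and $\{1,6\}$. For five they are $\{1,2,3\}$ and $\{1,4\}$, and for six they are $\{1,2\}$ and $\{1,3\}$. From seven states on, the only one is $\{1,2\}$.

For the design of small bodies, the positive half supplies usable rules. A six-member committee shared among four parties can be filled with the divisors $3,7,12,18,27$ and the stated tie-breaking order. It will then never violate quota or exhibit a population paradox. For large legislatures, fixing the house size does not help, even together with a guaranteed minimum. Theorem~\ref{thm:minimum} covers $50$ states with one guaranteed seat each at every house size from $62$ on, including $435$. Neither impossibility assumes symmetry, so each applies to every quota solution that a randomized method might draw.

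Some questions remain. We do not claim that the bound $(n+5)m+7$ is sharp, and we have not determined the exact boundary on $\mathcal D_m$. Several of the constructions use the positivity of populations, so allowing zero populations would require another look at the extreme cases. Finally, the theorems establish that paradoxes exist. How often they must occur under realistic population distributions, the third question raised in \cite{varshney2026quota}, is not addressed here.

\section*{AI usage disclosure}
The proofs and the text were produced by an AI language model. No proof relies on a computer search.

\end{document}
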